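# Morozov's principle without a noise level for data assimilation problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The operator of a data assimilation problem with interior measurements does not have a dense range. We use this fact to remove the noise level from Morozov's principle, replacing it by $\tau$ times the distance from the data to the range. The noise is an arbitrary stationary Gaussian field, observed once. Its amplitude, its covariance and the norm of the solution are all unknown. For the Laplace equation, the rule converges for every $\tau>1$, at the rate of the best deterministic method that knows both the noise level and the norm of the solution. For large $\tau$ this holds in mean square. The probability of instability decays like a power with exponent of order $\log\tau$, and in general no method improves on this order. We also obtain convergent rules for all equations with constant coefficients for which uniqueness holds, including the heat and wave equations. For the Cauchy problem on a flat boundary, no convergent rule exists. The proofs rely on an extrapolation inequality for stationary Gaussian sequences that is uniform in the covariance.

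# 1 Introduction

Let $u$ be harmonic in a bounded domain $\Omega\subset\mathbb R^d$, and suppose that we wish to recover it from noisy values on a subdomain $\omega$. Bourgeois and Dardé [5] write this problem as $Au=g$, where $A$ collects the residual of the equation and the restriction to $\omega$. Their mixed formulation is the Tikhonov regularization of $A$, and its parameter $\varepsilon$ is chosen by Morozov's principle. They observe that $A$ does not have a dense range, unlike the operator of the Cauchy problem. The principle therefore requires an extra condition: the component $g^\delta_\perp$ of the data orthogonal to the range must have a norm smaller than the noise level.

We show that this lack of density makes it unnecessary to know the noise level. We fix $\tau>1$ and choose $\varepsilon$ by

$$\|Au_\varepsilon-g^\delta\|=\tau\|g^\delta_\perp\|. \tag{1}$$

By Bakushinskii's veto [2], no rule depending on the data alone converges for arbitrary deterministic noise. Accordingly, the optimal error bounds for unique continuation in [6, 15] are attained by tying the mesh size or the regularization parameter to the data error. Several ways around the veto are known. For white noise of unknown amplitude, convergent methods are given by Becker [4] and Jahn [12], and a Bayesian setting is treated in [3]. Harrach, Jahn and Potthast [10] allow an unknown distribution but need repeated independent measurements. They also show that the discrepancy principle with an estimated noise level can diverge in mean square. Heuristic rules converge under conditions relating the noise to the singular vectors of the operator [13], but these conditions can fail for severely ill-posed problems with Gaussian noise [14].

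Estimating a variance from the residual of a regression is classical. In the same spirit, Hanke and Raus [9] assume that a fixed fraction of the noise is orthogonal to the range. No such fraction exists here: for a random plane wave of frequency $k\to0$, it is $O(|k|^2)$. We know of no earlier convergent method for these problems that uses one measurement, no information on the covariance and no bound on the solution.

Our first and main result concerns the Laplace equation (Theorem 4.1 and Corollary 4.1). The rule (1) converges for every $\tau>1$, uniformly over all stationary Gaussian noises. If $\tau$ is large enough and the noise has variance at most $\delta^2$, the selected solution $u_\tau$ satisfies, for every continuous seminorm $[\,\cdot\,]$ on $H^1(\Omega)$,

$$\big(\mathbb E\,[u_\tau-u]^2\big)^{1/2}\le C\sup\big\{[v]:\ \|Av\|\le\delta,\ \|v\|_{H^1}\le\|u\|_{H^1}+\delta\big\}.$$

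The constant depends only on $\Omega$, $\omega$ and $\tau$. Thus every conditional stability estimate becomes an error estimate, with no logarithmic loss.

Our second result gives convergent rules for any equation with constant coefficients for which uniqueness holds (Theorem 3.1). Finally, we prove lower bounds on the rate and on the probability of instability. We also show that the veto returns for the Cauchy problem, and when the noise is allowed to be non-Gaussian or non-stationary. The whole analysis is at the continuous level.

The noise need not be comparable to its visible part $g^\delta_\perp$. What matters is that it can be fitted, to that accuracy, by a solution of moderate norm in the whole of $\Omega$. This is possible because the residual of the noise in the equation is stationary, so it is unlikely to be much larger outside $\omega$ than inside. Proposition 3.1, a probabilistic counterpart of the Turán–Nazarov inequality [16], makes this precise. For the Laplace equation we apply it on a family of layers around $\partial\omega$. We combine it with a duality argument of the kind used in quantitative Runge approximation [18], and with a frequency function in the style of Almgren and Garofalo–Lin [7].

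Section 2 contains the deterministic facts about (1). Section 3 sets up the general framework, and section 4 treats the Laplace, Cauchy and heat problems. Section 5 is devoted to optimality. The Gaussian inequalities are proved in an appendix.

# 2 Morozov's principle without a noise level

## 2.1 The rule and its error

Let $A:V\to H$ be a bounded injective operator between real separable Hilbert spaces. We write $g_\perp$ for the orthogonal projection of $g\in H$ on $(\operatorname{Range}A)^\perp$. For $\tau>1$, set

$$\mathcal K_\tau(g)=\{v\in V:\ \|Av-g\|_H\le\tau\|g_\perp\|_H\}.$$

Let $u_\tau(g)$ be the element of smallest norm in this closed convex set, and let $N_\tau(g)$ be its norm. The set is empty only if $g_\perp=0$ and $g\notin\operatorname{Range}A$. In that case we put $u_\tau(g)=0$ and $N_\tau(g)=+\infty$.

If $0<\tau\|g_\perp\|_H<\|g\|_H$, then by [5, Theorems 2.1, 2.3 and 2.5], $u_\tau(g)$ is the Tikhonov solution whose parameter is the unique root of (1). It can be computed by the dual method of that paper.

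For a continuous seminorm $[\,\cdot\,]$ on $V$, the modulus of conditional stability is

$$\Phi(\delta,R)=\sup\{[v]:\ \|Av\|_H\le\delta,\ \|v\|_V\le R\}.$$

Up to a factor 2, this is the smallest worst-case error for deterministic noise in $H$ when both $\delta$ and the bound $R$ are known. The function $\Phi$ is non-decreasing in each variable, and $\Phi(t\delta,tR)=t\Phi(\delta,R)$.

**Lemma 2.1.** *Let $g^\delta=Au+r$ with $N=N_\tau(r)<\infty$, and let $e=u_\tau(g^\delta)-u$. Then*

$$\|Ae\|_H\le\tau\|r_\perp\|_H+\|r\|_H,\qquad \|e\|_V\le2\|u\|_V+N, \tag{2}$$

*and for all $q\in H$,*

$$\|e\|_V^2\le4\|u-A^*q\|_V^2+4\|q\|_H\|Ae\|_H+2N(2\|u\|_V+N). \tag{3}$$

*Proof.* Since $g^\delta_\perp=r_\perp$, we have $\mathcal K_\tau(g^\delta)=u+\mathcal K_\tau(r)$. Hence $\|u_\tau(g^\delta)\|\le\|u\|+N$, and (2) follows. Next,

$$\|e\|^2=\|u_\tau(g^\delta)\|^2-\|u\|^2-2(u,e)\le N(2\|u\|+N)+2\|u-A^*q\|\|e\|+2\|q\|\|Ae\|.$$

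Young's inequality gives (3). $\square$

Since $A^*$ has a dense range, (3) shows that $e\to0$ whenever $Ae\to0$ and $N\to0$. The task is therefore to bound $N_\tau(r)$, the norm of the reconstruction from pure noise.

## 2.2 A dual criterion

**Lemma 2.2.** *If $|(r,q)_H|\le\tau\|r_\perp\|_H\|q\|_H+K\|A^*q\|_V$ for all $q\in H$, then $N_\tau(r)\le K$.*

*Proof.* The set $\{Av+h:\|v\|\le K,\ \|h\|\le\tau\|r_\perp\|\}$ is convex and weakly compact. Its support function is the right-hand side of the assumed inequality. By the Hahn–Banach theorem, it contains $r$. $\square$

# 3 A framework for data assimilation with stationary noise

Let $\Omega\subset\mathbb R^d$ be a bounded domain, $\omega\subset\Omega$ a non-empty open set, and $\widetilde\Omega$ an open ball containing $\overline\Omega$. Let $P\ne0$ be a linear differential operator with smooth real coefficients near the closure of $\widetilde\Omega$, and let $P^t$ be its transpose.

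We take a Hilbert space $V$ continuously embedded in $L^2(\Omega)$, a Hilbert space $M$ in which $C_c^\infty(\Omega)$ is dense, and a bounded operator $B:V\to M$ such that

$$(Bv,\mu)_M=\int_\Omega v\,P^t\mu,\qquad \mu\in C_c^\infty(\Omega).$$

As in [5], we set $H=M\times L^2(\omega)$ and $Av=(Bv,v|_\omega)$, and we assume that $A$ is injective. We also make two assumptions.

- **(H1)** If $w\in L^2(\widetilde\Omega)$ and $Pw=0$, then $w|_\Omega\in V$ and $\|w\|_V\le C\|w\|_{L^2(\widetilde\Omega)}$.
- **(H2)** For $\mu\in C_c^\infty(\omega)$, we have $\|\mu\|_M\le C\|P^t\mu\|_{L^2}$.

Let $\mathcal G_\delta$ be the class of all centered, stationary, mean-square continuous Gaussian fields $\xi$ on $\mathbb R^d$ with $\mathbb E\,\xi(0)^2\le\delta^2$. An *exact solution* is an element $u\in V$ with $Bu=0$. The data are

$$g^\delta=(0,(u+\xi)|_\omega)=Au+r,\qquad r=(0,\xi|_\omega).$$

We write $\eta=\|g^\delta_\perp\|_H=\|r_\perp\|_H$. Throughout, the positive constants $c,C$ are independent of $u$, of $\delta$ and of the law of $\xi$. By (17) in the appendix,

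$$\mathbb P\big(\|\xi\|_{L^2(\widetilde\Omega)}>t\delta\big)\le\sqrt2\,e^{-ct^2}. \tag{4}$$

For a bounded open set $U$, let $\Pi_U$ be the orthogonal projector of $L^2(U)$ on the solutions of $Pw=0$. Define

$$D(U)=\|(I-\Pi_U)\xi\|_{L^2(U)}=\sup\Big\{\int\xi\,P^t\mu:\ \mu\in C_c^\infty(U),\ \|P^t\mu\|_{L^2}\le1\Big\}.$$

If the $U_i$ are disjoint open subsets of $U$, then $\sum_iD(U_i)^2\le D(U)^2$.

For $\mu\in C_c^\infty(\omega)$, the pair $(\mu,-P^t\mu)$ is orthogonal to $\operatorname{Range}A$. Using (H2) for the second inequality, we obtain

$$\Big|\int\xi\,P^t\mu\Big|\le\eta\,\big(\|\mu\|_M^2+\|P^t\mu\|_{L^2}^2\big)^{1/2},\qquad D(\omega)\le C\eta. \tag{5}$$

By (H1), the exact solution $w_0=\Pi_{\widetilde\Omega}\xi$ satisfies

$$\|w_0\|_V\le C\|\xi\|_{L^2(\widetilde\Omega)},\qquad \|Aw_0-r\|_H\le D(\widetilde\Omega). \tag{6}$$

We compare $D(\widetilde\Omega)$ with $D(\omega)$ by means of the following result, proved in the appendix.

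**Proposition 3.1.** *Let $(X_j)_{j\in\mathbb Z}$ be a centered stationary Gaussian sequence in a real separable Hilbert space. Let $n,p\ge1$ be integers, $m>0$, and $Q=\sum_{j=1-n}^0|X_j|^2$. Then*

$$\mathbb P\big(|X_1|^2>6(e^m-1)Q\big)\le\sqrt2\,e^{-nm/2}, \tag{7}$$

$$\mathbb P\big(|X_p|>8^pe^m\sqrt Q\big)\le\sqrt2\,e^{-nm/2}. \tag{8}$$

When $P$ has constant coefficients and $z\in\mathbb R^d$, the proposition applies in $L^2(U)$ to

$$X_j=(I-\Pi_U)\,\xi(\cdot+(j-p)z),\qquad |X_j|=D(U+(j-p)z). \tag{9}$$

**Lemma 3.1.** *If $P$ has constant coefficients, then for $t\ge1$,*

$$\mathbb P\big(D(\widetilde\Omega)>tD(\omega)\big)\le Ce^{-c\log^2t}.$$

*Proof.* Hörmander's inequality [11] states that $\|P^{(\alpha)}\mu\|_{L^2}\le C\|P\mu\|_{L^2}$ for $\mu\in C_c^\infty(\widetilde\Omega)$, where $P^{(\alpha)}$ is obtained by differentiating the symbol. Applied to $P^t$ and combined with Leibniz's formula, it gives for every smooth $\chi$

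$$\|P^t(\chi\mu)\|_{L^2}\le C_\chi\|P^t\mu\|_{L^2}. \tag{10}$$

Choose a ball in $\omega$ with center $x_0$ and radius $2a$. Cover the closure of $\widetilde\Omega$ by finitely many balls $U_i$ with centers $x_i$ and radius $a$. A partition of unity and (10) give $D(\widetilde\Omega)\le C\sum_iD(U_i)$.

Use (9) with $U=U_i$ and $z=(x_i-x_0)/p$. The ball $U+(j-p)z$ has center $x_0+jz$. It lies in $\omega$ for $1-n\le j\le0$ if $n=\lceil cp\rceil$ with $c$ small. Hence $Q\le nD(\omega)^2$, and (8) with $m=p$ yields

$$\mathbb P\big(D(U_i)>(8e)^p\sqrt n\,D(\omega)\big)\le\sqrt2\,e^{-cp^2/2}.$$

For large $t$, take $p$ to be the integer part of a small multiple of $\log t$. $\square$

**Theorem 3.1.** *Assume (H1), (H2) and that $P$ has constant coefficients. Let $u$ be an exact solution and $\xi\in\mathcal G_\delta$.*

1. *For all $\tau>1$, we have $\mathbb P\big(N_\tau(r)>C\|\xi\|_{L^2(\widetilde\Omega)}\big)\le Ce^{-c\log^2\tau}$.*
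2. *With $\tau=2+|\log\eta|$ (any $\tau$ if $\eta=0$), $u_\tau(g^\delta)\to u$ in $V$ in probability as $\delta\to0$, uniformly over $\mathcal G_\delta$.*
3. *Let $\tilde u$ minimize $\|Av-g^\delta\|_H^2+\eta^2\|v\|_V^2$. For $\delta\le1$ and $0<p<\infty$,*

$$\big(\mathbb E\,[\tilde u-u]^p\big)^{1/p}\le C_p(1+\|u\|_V)\,\Phi(\delta,1).$$

*Proof.* Let $\Theta=D(\widetilde\Omega)/\eta$, with $0/0=0$. By (5) and Lemma 3.1, $\mathbb P(\Theta>t)\le Ce^{-c\log^2t}$ for $t\geq 1$. If $\Theta\le\tau$, then $w_0\in\mathcal K_\tau(r)$ by (6). This proves the first claim.

For the second, $\eta\le\|r\|_H$ and (4) show that $\tau\eta\to0$ in probability, and that $\tau\to\infty$ in probability on $\{\eta>0\}$. Thus $\Theta\le\tau$ with probability tending to one, and Lemma 2.1 applies.

For the third, compare $\tilde u$ with the competitors $u+w_0$ and $u$. This gives

$$\|\tilde u-u\|_V\le\Theta+2\|u\|_V+\|w_0\|_V,\qquad \|A(\tilde u-u)\|_H\le(2+\|u\|_V)\|r\|_H.$$

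On $\{\eta=0\}$ we have almost surely $\tilde u=u+w_0$, and the same bounds hold. All moments of $\Theta$, $\|w_0\|_V/\delta$ and $\|r\|_H/\delta$ are uniformly bounded. The homogeneity of $\Phi$ completes the proof. $\square$

# 4 Applications

## 4.1 Interior data for the Laplace equation

Let $d\ge2$, let $\Omega$ be Lipschitz, and let $\omega\Subset\Omega$ be a $C^2$ domain such that $\mathbb R^d\setminus\overline\omega$ is connected. We take $P=-\Delta$, $V=H^1(\Omega)$, and $M=H_0^1(\Omega)$ with norm $\|\nabla\cdot\|_{L^2}$. Assumption (H1) is interior regularity, and (H2) follows from Poincaré's inequality. The number $\eta$ can be computed from the fourth-order problem in [5, Lemma 4.3].

In this setting $\tau$ does not need to grow.

**Theorem 4.1.** *For every $\tau>1$ there are $\gamma(\tau)>0$ and $C_\tau$ such that, for all $\delta>0$, $\xi\in\mathcal G_\delta$ and $K\ge1$,*

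$$\mathbb P\big(N_\tau(r)>K\delta\big)\le C_\tau K^{-\gamma(\tau)}.$$

*Moreover, $\gamma(\tau)\ge c\log\tau$ for large $\tau$.*

**Corollary 4.1.** *Let $\tau>1$ and $0<p<\gamma(\tau)$. For every harmonic $u\in H^1(\Omega)$ and every continuous seminorm,*

$$\sup_{\xi\in\mathcal G_\delta}\big(\mathbb E\,[u_\tau(g^\delta)-u]^p\big)^{1/p}\le C_{\tau,p}\,\Phi(\delta,\|u\|_V+\delta),$$

*and*

$$\lim_{\delta\to0}\ \sup_{\xi\in\mathcal G_\delta}\mathbb E\,\|u_\tau(g^\delta)-u\|_V^p=0.$$

*Proof.* Set $Z=2+(N_\tau(r)+(\tau+1)\|r\|_H)/\delta$. By (2), the error $e$ satisfies

$$\|Ae\|_H\le Z\delta,\qquad\|e\|_V\le Z(\|u\|_V+\delta). \tag{11}$$

By Theorem 4.1 and (4), the moments of $Z$ of order less than $\gamma(\tau)$ are uniformly bounded. This gives the first claim. Inequality (3) gives uniform convergence in probability, and (11) gives the uniform integrability needed for the second claim. $\square$

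**Remark 4.1.** For $v\in V$, the function $v-Bv$ is harmonic. The interior and global stability estimates of [1, Section 5] therefore give, for $\delta\le R$, the bound $\Phi(\delta,R)\le C\delta^\alpha R^{1-\alpha}$ for the norm of $H^1(G)$ with $G\Subset\Omega$, and $\Phi(\delta,R)\le CR(\log(2R/\delta))^{-\alpha'}$ for the norm of $L^2(\Omega)$. The same $u_\tau$ attains all these rates, with any exponents for which they are valid.

The proof of Theorem 4.1 uses two lemmas. Let $\rho$ be the signed distance to $\partial\omega$, positive outside $\omega$. Fix a small $s_0\le1$ such that $\{|\rho|\le4s_0\}$ is a tubular neighborhood of $\partial\omega$ contained in $\Omega$, on which $\rho$ is $C^2$. Set $S_h=\{|\rho|<3h\}$.

**Lemma 4.1.** *If $s_0$ is small enough, then for every $t>0$ there is $c_*(t)>0$ such that*

$$\mathbb P\big(D(S_h)>tD(\omega)\big)\le Ce^{-c_*(t)/h},\qquad0<h\le s_0.$$

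*Here $C$ is independent of $t$, and there is $t_0$ such that $c_*(t)\ge c\log^2t$ for $t\ge t_0$.*

*Proof.* Cover $\partial\omega$ by finitely many balls $U_i$ of a small radius $a$. Choose unit vectors $z_i$ such that $z_i\cdot\nabla\rho\ge1/2$ on the concentric ball of radius $2a$. Decrease $s_0$ so that $24s_0\le a$ and the $U_i$ cover $\{|\rho|\le3s_0\}$. A partition of unity independent of $h$ and (10) give

$$D(S_h)\le C\sum_iD(S_h\cap U_i).$$

Let $U=S_h\cap U_i$. For $x\in U$ and $0\le s\le a$, we have $\rho(x-sz_i)\le\rho(x)-s/2$. Hence the sets $U-sz_i$ with $12h\le s\le a$ lie in $\omega$. Two of them are disjoint if their parameters differ by at least $12h$.

Use (9) with $z=12hz_i/p$ and $n=\lceil pa/(24h)\rceil$. The indices $1-n\le j\le0$ correspond to parameters $s\in[12h,a]$. Grouping them by their residue modulo $p$, we find $Q\le pD(\omega)^2$.

For $p=1$, inequality (7) gives

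$$\mathbb P\big(D(U)^2>6(e^m-1)D(\omega)^2\big)\le\sqrt2\,e^{-ma/(48h)}.$$

A small enough $m$ then yields the bound for any given $t>0$. For $m=p$, inequality (8) gives

$$\mathbb P\big(D(U)>(8e)^p\sqrt p\,D(\omega)\big)\le\sqrt2\,e^{-p^2a/(48h)}.$$

Taking $p$ proportional to $\log t$ proves the claim for large $t$. $\square$

The second lemma is deterministic. It describes the elements that nearly belong to the kernel of $A^*$. For $q=(\lambda,\theta)\in H$, extend $\lambda$ and $\theta$ by zero. Let $\psi=E*\theta$, where $E$ is the standard fundamental solution of $\Delta$.

**Lemma 4.2.** *There are $C_0,C$ with the following property. If $L\ge1/s_0$, $\|q\|_H=1$ and $\|A^*q\|_V\le e^{-C_0L}$, then $\|\nabla(\psi-\lambda)\|_{L^2(\omega)}\le Ce^{-L}$ and*

$$\int_{\{-s_0<\rho<3s_0\}}\big(W^{-4}\psi^2+W^{-2}|\nabla\psi|^2+|\nabla^2\psi|^2\big)\,e^{L\max(\rho,0)}\le C, \tag{12}$$

*where $W=|\rho|+1/L$.*

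*Proof.* *Step 1: smallness away from $\omega$.* For $\varphi\in C_c^\infty(\mathbb R^d)$, we have $\langle\theta-\Delta\lambda,\varphi\rangle=(A^*q,\varphi|_\Omega)_V$. Thus $\theta-\Delta\lambda$ is supported in $\overline\Omega$ and has norm at most $\|A^*q\|_V$ in $H^{-1}(\mathbb R^d)$. Since $\psi-\lambda=E*(\theta-\Delta\lambda)$,

$$\|\psi-\lambda\|_{H^1(\widetilde\Omega)}\le Ce^{-C_0L},\qquad\|\psi\|_{H^2(\widetilde\Omega)}\le C.$$

This proves the first assertion if $C_0\ge1$.

The function $\psi$ is harmonic in the connected set $\widetilde\Omega\setminus\overline\omega$, and $\lambda$ vanishes outside $\Omega$. Set $b=3s_0$. The three-ball inequality along finitely many chains of balls gives a geometric exponent $\beta>0$ such that

$$|\psi|+|\nabla\psi|+|\nabla^2\psi|\le Ce^{-\beta C_0L}\quad\text{on }\{\rho=b\}. \tag{13}$$

*Step 2: a frequency function.* Let $y=\nabla^2\psi$, which is harmonic outside $\overline\omega$ and is $O(|x|^{-d})$ at infinity. With $\nu=\nabla\rho$ and $0<s\le b$, set

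$$Y(s)=\int_{\rho=s}|y|^2,\qquad I(s)=\int_{\rho>s}|\nabla y|^2=-\int_{\rho=s}y\cdot\partial_\nu y.$$

If $Y$ vanishes somewhere, then $y=0$ outside $\overline\omega$ and (14) below is trivial. Otherwise, let $F=I/Y$.

Since $\Delta\rho$ is bounded, $Y'=-2I+O(Y)$. Let $X$ be a compactly supported $C^1$ vector field equal to $\nu$ on $\{0\le\rho\le b\}$. Each component of $y$ satisfies Rellich's identity

$$\operatorname{div}\big(|\nabla y|^2X-2(X\cdot\nabla y)\nabla y\big)=O(|\nabla y|^2).$$

Integration over $\{\rho>s\}$ gives

$$I'=-\int_{\rho=s}|\nabla y|^2=-2\int_{\rho=s}|\partial_\nu y|^2+O(I).$$

By Cauchy–Schwarz, $I^2\le Y\int_{\rho=s}|\partial_\nu y|^2$, so $F'\le CF$. Hence $F(s')\le CF(s)$ for $s\le s'$. It follows that

$$\int_a^sF\ge c_1(s-a)\int_a^bF,\qquad0<a<s\le b,$$

with a geometric constant $c_1\le1/b$. Since $(\log Y)'=-2F+O(1)$, we obtain

$$Y(s)\le C\,Y(a)^{1-\vartheta}\,Y(b)^{\vartheta},\qquad\vartheta=c_1(s-a).$$

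By the coarea formula, some $a\in(0,1/L)$ satisfies $Y(a)\le CL$. Choose $C_0\ge1$ with $\beta C_0c_1\ge1$ and $\beta C_0\ge1+b$. Then (13) gives

$$Y(s)\le CLe^{-2Ls},\qquad1/L\le s\le b. \tag{14}$$

*Step 3: lower derivatives.* Integrate along the normals, starting from $\{\rho=b\}$. From (13) and (14),

$$\|\nabla^j\psi\|_{L^2(\{\rho=s\})}\le CL^{j-3/2}e^{-Ls},\qquad j=0,1,2,\quad1/L\le s\le b.$$

This bounds the part of (12) where $\rho\ge1/L$.

On the remaining part, the variable $t=2/L-\rho$ is comparable to $W$. We use Hardy's inequality

$$\int_{1/L}^Tt^{-2j}\phi^2\,dt\le CL^{2j-1}\phi(1/L)^2+C\int_{1/L}^Tt^{2-2j}|\phi'|^2\,dt$$

along each normal, first for $\nabla\psi$ with $j=1$, then for $\psi$ with $j=2$. The boundary terms are bounded by the preceding estimates at $s=1/L$, and $\nabla^2\psi$ is bounded in $L^2$. This proves (12). $\square$

*Proof of Theorem 4.1.* Let $\ell\ge4$, to be chosen in terms of $\tau$, and let $L\ge4\ell/s_0$. Choose $J\ge1$ and $h_j=2^jh_0$ such that $h_J=s_0$ and $\ell/L\le h_0<2\ell/L$.

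Set $\zeta=\xi-w_0$ and $r'=r-Aw_0=(0,\zeta|_\omega)$. Then $r'_\perp=r_\perp$ and

$$\|\zeta\|_{L^2(\widetilde\Omega)}=D(\widetilde\Omega)\le\|\xi\|_{L^2(\widetilde\Omega)}.$$

Also, $\int\zeta\Delta\mu=\int\xi\Delta\mu$ for every $\mu\in H^2$ with compact support in $\widetilde\Omega$.

*Step 1: a deterministic inequality.* Let $q=(\lambda,\theta)$ satisfy the assumptions of Lemma 4.2. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$.

The shells $\{h<-\rho<2h\}$ with $h=2^{-i}h_0$ and $0\le i\le\log_2\ell$ are disjoint. One of them contributes at most $C/\log\ell$ to (12). We fix the corresponding $h\in[1/L,h_0]$ and set

$$\chi_{\rm in}=1-\chi(-\rho/h),\qquad\psi_{\rm in}=\chi_{\rm in}\psi,\qquad\psi_0=\big(\chi(\rho/h_0)-\chi_{\rm in}\big)\psi,$$

$$\psi_j=\big(\chi(\rho/h_j)-\chi(\rho/h_{j-1})\big)\psi,\qquad1\le j\le J.$$

These functions add up to $\chi(\rho/s_0)\psi$. Therefore

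$$\theta=\Delta\psi_{\rm in}+\sum_{j=0}^J\Delta\psi_j+\theta_{\rm out},$$

where $\theta_{\rm out}$ is supported in $\{s_0\le\rho\le2s_0\}$. Each $\psi_j$ has compact support in $S_{h_j}$. The derivatives of order $k\le2$ of the cut-off functions are bounded by $CW^{-k}$. Hence (12) gives

$$\|\Delta\psi_0\|_{L^2}\le C,\qquad\|\Delta\psi_j\|_{L^2}\le Ce^{-Lh_j/4}\ \ (j\ge1),\qquad\|\theta_{\rm out}\|_{L^2}\le Ce^{-Ls_0/2}.$$

The function $\psi_{\rm in}$ has compact support in $\omega$. By the choice of the shell and the first assertion of Lemma 4.2,

$$\|\Delta\psi_{\rm in}\|_{L^2}\le\|\theta\|_{L^2}+\frac C{\sqrt{\log\ell}},\qquad\|\nabla\psi_{\rm in}\|_{L^2}\le\|\nabla\lambda\|_{L^2}+\frac C{\sqrt{\log\ell}}.$$

We apply (5) to $\psi_{\rm in}$ and the dual formula for $D$ to the $\psi_j$, which is allowed by density. Since $\|q\|_H=1$,

$$|(r',q)_H|\le\Big(1+\frac C{\sqrt{\log\ell}}\Big)\eta+CD(S_{h_0})+C\sum_{j=1}^Je^{-Lh_j/4}D(S_{h_j})+Ce^{-Ls_0/2}D(\widetilde\Omega). \tag{15}$$

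The right-hand side does not depend on $q$.

*Step 2: the favorable event.* For $t>0$, let $\mathcal E_L$ be the event on which

$$D(S_{h_0})\le tD(\omega),\qquad D(S_{h_j})\le e^{Lh_j/8}D(\omega)\ \ (1\le j\le J),\qquad D(\widetilde\Omega)\le e^{Ls_0/4}D(\omega).$$

We have $Lh_j\ge2^j\ell$, $Ls_0\ge4\ell$ and $D(\omega)\le C\eta$. On $\mathcal E_L$, the right-hand side of (15) is therefore at most

$$\big(1+C_1t+C_1(\log\ell)^{-1/2}\big)\eta,$$

with a geometric constant $C_1$. Take $t=(\tau-1)/(2C_1)$. Take $\ell$ so large that $(\log\ell)^{-1/2}\le t$ and $e^{\ell/4}\ge t_0$. The bound is then at most $\tau\eta$.

By Lemmas 3.1 and 4.1,

$$\mathbb P(\mathcal E_L^c)\le Ce^{-c_*(t)L/(2\ell)}+C\sum_{j\ge1}e^{-c2^j\ell L}+Ce^{-cL^2}\le Ce^{-\gamma_1L},$$

where $\gamma_1=c\min(c_*(t)/\ell,\ell)>0$. For large $\tau$ we can take $\ell=\log\tau$, which gives $\gamma_1\ge c\log\tau$.

*Step 3: conclusion.* If $\|q\|_H=1$ and $\|A^*q\|_V>e^{-C_0L}$, we simply use $|(r',q)_H|\le\|\xi\|_{L^2(\widetilde\Omega)}$. Combining the two cases, on $\mathcal E_L$ we have for all $q\in H$

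$$|(r',q)_H|\le\tau\eta\|q\|_H+e^{C_0L}\|\xi\|_{L^2(\widetilde\Omega)}\|A^*q\|_V.$$

By Lemma 2.2 and (6),

$$N_\tau(r)\le\|w_0\|_V+N_\tau(r')\le Ce^{C_0L}\|\xi\|_{L^2(\widetilde\Omega)}\quad\text{on }\mathcal E_L.$$

For large $K$, define $L$ by $Ce^{C_0L}=\sqrt K$. With (4), this yields

$$\mathbb P\big(N_\tau(r)>K\delta\big)\le C_\tau K^{-\gamma_1/(2C_0)}+\sqrt2\,e^{-cK}.$$

The theorem follows with $\gamma(\tau)=\gamma_1/(2C_0)$. $\square$

## 4.2 Cauchy data for the Laplace equation

Now $u$ is harmonic, $\partial_\nu u=0$ on an open part $\Gamma$ of $\partial\Omega$, and $u|_\Gamma$ is measured. In the setting of [5, Lemma 4.5] the operator has a dense range, so $g^\delta_\perp=0$.

By a *method* we mean a Borel map $\mathcal R$ from the measurements to $H^1(\Omega)$. We call it *convergent* for a family of noise classes indexed by $\delta$ if, for each exact solution $u$, its output tends to $u$ in $L^2(\Omega)$ in probability as $\delta\to0$, uniformly over the class. All our classes contain the zero noise. As in Bakushinskii's argument, a convergent method must therefore return $u$ when it receives the exact data of $u$.

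**Proposition 4.1.** *If $\Gamma\subset\{x_d=0\}$, no method for the Cauchy problem is convergent for $(\mathcal G_\delta)$.*

*Proof.* Let $Z_1,Z_2$ be independent standard Gaussian variables and set

$$\xi=\delta\big(Z_1\cos(x_1/\delta)+Z_2\sin(x_1/\delta)\big)\in\mathcal G_\delta.$$

For $u=0$, the measurement $\xi|_\Gamma$ is the exact data of the solution $\xi\cosh(x_d/\delta)$. A convergent method must return this function. Its norm in $L^2(\Omega)$ tends to infinity almost surely, which is a contradiction. $\square$

Thus, once the noise level is unknown, the comparison made in [5, Remark 4.3] between the two problems is reversed.

## 4.3 The heat equation and other equations

For the heat equation, $\Omega$ and $\omega$ are replaced by the cylinders $\Omega\times(0,T)$ and $\omega\times(0,T)$, and the noise is stationary in space and time. The spaces of [5] are $V=L^2(0,T;H^1(\Omega))$ and $M=H_0^1(\Omega\times(0,T))$. Assumption (H1) follows from hypoellipticity. Assumption (H2) follows from Poincaré's inequality and the identity

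$$\|\partial_t\mu+\Delta\mu\|_{L^2}^2=\|\partial_t\mu\|_{L^2}^2+\|\Delta\mu\|_{L^2}^2$$

for test functions. Hence Theorem 3.1 applies, with no initial or boundary data.

For an arbitrary $P$ with constant coefficients, take $V=L^2(\Omega)$ and let $M$ be the completion of $C_c^\infty(\Omega)$ for the norm $\|P^t\mu\|_{L^2}$. Then (H1) and (H2) are immediate, so Theorem 3.1 requires only uniqueness. For the wave equation, no geometric control condition is needed.

With variable coefficients the residual is no longer stationary, but convergence can still be proved.

**Proposition 4.2.** *Let $P$ be elliptic of order two, with real-analytic coefficients near the closure of $\widetilde\Omega$. Take $V=H^1(\Omega)$ and $M=H_0^1(\Omega)$. Then the first claim of Theorem 3.1 holds with the probability bound $C/\tau$, and the second holds unchanged.*

*Proof.* Analyticity of solutions gives the injectivity of $A$, and interior regularity gives (H1). The elliptic estimate, compactness and unique continuation give $\|\mu\|_{H^2}\le C\|P^t\mu\|_{L^2}$ on $C_c^\infty(\widetilde\Omega)$, hence (H2).

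Let $D_k(U)$ be defined like $D(U)$, with $e_k=e^{ik\cdot x}$ in place of $\xi$. We claim that $D_k(\widetilde\Omega)\le CD_k(\omega)$ for all $k\in\mathbb R^d$.

For large $|k|$, test with $\mu=\chi e_{-k}$, where $\chi\in C_c^\infty(\omega)$ is non-negative and non-zero. Ellipticity gives $D_k(\omega)\ge c$, while $D_k(\widetilde\Omega)\le C$.

For bounded $|k|$, write $Pe_k=p_ke_k$. The functions $p_k$ lie in a fixed finite-dimensional space of analytic functions. The map $(p,k)\mapsto\|pe_k\|_{H^{-2}(\omega)}$ is continuous, and positive for $p\ne0$ in this space. By compactness,

$$D_k(\widetilde\Omega)\le C\|p_k\|_{L^2(\widetilde\Omega)}\le C\|p_ke_k\|_{H^{-2}(\omega)}\le CD_k(\omega).$$

Squaring the claim and integrating against the spectral measure of $\xi$ gives $\mathbb ED(\widetilde\Omega)^2\le C\,\mathbb ED(\omega)^2$. If the right-hand side is non-zero, apply Lemma A.1 to the two residuals with $t=s/\mathbb ED(\omega)^2$. The determinant there is at least $1+s$, so

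$$\mathbb P\big(D(\widetilde\Omega)^2>2Cs\,D(\omega)^2\big)\le\sqrt{2/(1+s)}.$$

This replaces Lemma 3.1 in the proof of Theorem 3.1. $\square$

# 5 Optimality

We return to the setting of section 4.1.

## 5.1 The rate, and the case of white noise

The modulus $\Phi$ is the benchmark for deterministic noise. We now show that a known Gaussian law does not in general allow an essentially better rate. We also treat noises that are only random distributions. Write $\langle k\rangle=(1+|k|^2)^{1/2}$.

**Theorem 5.1.** *Let $s\in\mathbb N$, $\beta\in(0,1)$ and $0<\sigma\le1$. Let $\xi$ be a centered stationary Gaussian random distribution with spectral density $\mathcal S$. Assume that $[\,\cdot\,]$ does not vanish on all harmonic functions. Define the risk of a method as the supremum of $(\mathbb E[\mathcal R-u]^2)^{1/2}$ over harmonic $u$ with $\|u\|_V\le1$.*

1. *If $\mathcal S\ge\sigma^2\langle k\rangle^{-2s}$, then every method, even one depending on $\mathcal S$, has risk at least $c\,\Phi(\sigma^{1+\beta},1)$.*
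2. *There is a method, depending only on $\Omega,\omega,\beta$, whose risk is at most $C\,\Phi(\sigma^{1-\beta},1)$ whenever $\mathcal S\le\sigma^2\langle k\rangle^{2s}$.*

*The constants are independent of $\sigma$ and $\mathcal S$.*

For $s>d/2$, the density $\sigma^2\langle k\rangle^{-2s}$ defines a field in $\mathcal G_{C\sigma}$. Hence the Hölder exponents and logarithmic rates in Corollary 4.1 are optimal. White noise is the case $s=0$.

*Proof.* Let $v$ be harmonic with $\|v\|_V\le C$ and $\|v\|_{H^s(\omega)}\le C\sigma$. A Sobolev extension of $v|_\omega$ has bounded Cameron–Martin norm. The laws of the data for the solutions $0$ and $v/C$ therefore have total variation distance at most $1-c$. By the triangle inequality for $[\,\cdot\,]$, the risk is at least $c[v]$. Applying this to $\sigma$ times a fixed harmonic function shows that the risk is at least $c\sigma$.

Now let $\|v\|_V\le1$ and $\|Av\|_H\le\sigma^{1+\beta}$. The harmonic function $v_0=v-Bv$ is bounded in $V$, hence in every $H^{s'}(\omega)$, and $\|v_0\|_{L^2(\omega)}\le C\sigma^{1+\beta}$. Interpolation with $s'$ large gives $\|v_0\|_{H^s(\omega)}\le C\sigma$. Since $[v]\le[v_0]+C\sigma$, the first claim follows.

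For the second, let $a>0$ be small and $\omega'=\{\rho<-a\}$. Convolve the data with a smooth radial kernel $\varphi$ of integral one, supported in $\{|x|<a\}$. By the mean value property, the result on $\omega'$ is $u+\varphi*\xi$. Moreover $\varphi*\xi\in\mathcal G_{C\sigma}$.

Apply the rule on $\omega'$ with $\gamma(\tau)>2$. By (11), its error satisfies

$$\|e\|_V\le CZ,\qquad\|Be\|_M+\|e\|_{L^2(\omega')}\le CZ\sigma,\qquad\mathbb EZ^2\le C.$$

Consider balls centered on $\{\rho=-s_0\}$ with radii $s_0-a$, $s_0+a$ and $2s_0$. The smallest lie in $\omega'$, the largest lie in $\Omega$, and finitely many of the middle ones cover $\overline\omega\setminus\omega'$. The three-ball inequality for harmonic functions has exponent

$$\frac{\log(2s_0/(s_0+a))}{\log(2s_0/(s_0-a))},$$

which exceeds $1-\beta$ for small $a$. Applied to $e-Be$, it gives $\|Ae\|_H\le CZ\sigma^{1-\beta}$. This proves the second claim. $\square$

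## 5.2 The probability of instability

For $\kappa\ge2$, consider the methods that fit the exact data to the order of the noise, in the sense that

$$\mathbb P\big(\|A(\mathcal R-u)\|_H\le\kappa\delta\big)\ge\tfrac12\quad\text{for all harmonic }u\in V,\ \delta>0,\ \xi\in\mathcal G_\delta. \tag{16}$$

By (2) and Markov's inequality, $u_\tau$ satisfies (16) with $\kappa=C\tau$. The next theorem therefore shows that both the power law in Theorem 4.1 and the order $\log\tau$ of its exponent are optimal in general.

**Theorem 5.2.** *Assume that $\omega\subset\{x_d<0\}$ and that $\omega$ contains a box $\Sigma\times(-b,0)$. Let $\mathcal R$ satisfy (16). For all $\delta>0$ and $K\ge K_0(\kappa)$, there is $\xi\in\mathcal G_\delta$ such that*

$$\mathbb P\big(\|\mathcal R(\xi|_\omega)\|_V>K\delta\big)\ge K^{-C\log\kappa}.$$

*Proof.* Property (16) is preserved when $\mathcal R$ is replaced by $t^{-1}\mathcal R(t\,\cdot)$. It therefore suffices to treat one value of $\delta$.

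Let $\omega\subset\{-T<x_d<0\}$, $p=\lceil\log\kappa\rceil+1$, and let $L$ be large. Let $\chi$ be the convolution of $1_{(-\infty,0)}$ with $p$ copies of $1_{(0,1)}$. The Fourier transform of $t\mapsto e^{Lt}\chi(Lt)$ at $k$ is

$$c_k=\frac1{Lz_k}\Big(\frac{e^{z_k}-1}{z_k}\Big)^p,\qquad z_k=1-ik/L.$$

For a sequence $(\alpha_k)$ indexed by $k\in(\pi/T)\mathbb Z$, write

$$\mathcal F(\alpha_k)=\operatorname{Re}\sum_k\alpha_ke^{i(Lx_1+kx_d)}.$$

By Poisson summation, $\mathcal F(c_k)$ coincides on $\omega$ with the harmonic function

$$h=\frac{2T}{1-e^{-2TL}}\,e^{Lx_d}\cos(Lx_1).$$

Let the $Z_k$ be independent standard complex Gaussian variables. Set $\sigma_k=L^{-1/2}|z_k|^{-1}$. Set $\Lambda_k=4^p\kappa$ if $|z_k|\le12$, and $\Lambda_k=1$ otherwise. Then

$$\xi_1=\mathcal F(\sigma_kZ_k)\in\mathcal G_C,\qquad\xi_2=\mathcal F(\Lambda_k\sigma_kZ_k)\in\mathcal G_\delta,\qquad\delta=C4^p\kappa.$$

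Let $a=C_2\kappa\sqrt L$, with $C_2$ fixed below. We compare the data $ah+\xi_1$ and $\xi_2$ on $\omega$. Let $\mathbb P_1$ and $\mathbb P_2$ be the laws of their coefficient sequences.

The numbers $m_k=ac_k/\sigma_k$ satisfy $|m_k|\le C_2\kappa(4/|z_k|)^p$. Thus $|m_k|/\Lambda_k\le C_2$ if $|z_k|\le12$, and $|m_k|\le4C_2/|z_k|$ otherwise. A Gaussian integration in each coordinate gives

$$\int\Big(\frac{d\mathbb P_1}{d\mathbb P_2}\Big)^2d\mathbb P_2=\prod_k\frac{\Lambda_k^4}{2\Lambda_k^2-1}\exp\Big(\frac{2|m_k|^2}{2\Lambda_k^2-1}\Big)\le\kappa^{CL}.$$

By (16), the event $\mathcal A=\{\|A(\mathcal R-ah)\|_H\le C\kappa\}$ satisfies $\mathbb P_1(\mathcal A)\ge1/2$, with $C$ independent of $C_2$. By Cauchy–Schwarz, $\mathbb P_2(\mathcal A)\ge\kappa^{-CL}/4$.

It remains to show that $\mathcal R$ is large on $\mathcal A$. The harmonic function $v=\mathcal R-B\mathcal R$ satisfies $\|v-ah\|_{L^2(\omega)}\le C\kappa$ there.

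Let $\chi_n(x_1)\in[0,1]$ be a cut-off supported in the first side of $\Sigma$, equal to 1 on its middle third, with $|\chi_n^{(j)}|\le(Cn)^j$ for $j\le n$. Such a function is obtained by repeated convolution of an indicator with averages over intervals of length $c/n$. Let $\varphi=\chi_n(x_1)\cos(Lx_1)$ on $\Sigma\times(-1/L,0)$, and $\varphi=0$ elsewhere. Then $\|\varphi\|_{L^2}\le CL^{-1/2}$ and $\int h\varphi\ge c/L$. For $C_2$ large enough,

$$\int v\varphi\ge ca/L-C\kappa L^{-1/2}\ge L^{-1/2}.$$

On the other hand, interior estimates give $|\partial_1^jv|\le C(Cn)^j\|v\|_V$ on $\omega$ for $j\le n$. We integrate by parts $n=\lfloor cL\rfloor$ times in $x_1$, with $c$ small, and obtain

$$\Big|\int v\varphi\Big|\le C(Cn/L)^n\|v\|_V\le Ce^{-cL}\|v\|_V.$$

Hence $\|\mathcal R\|_V\ge e^{c_2L}$ on $\mathcal A$, for some $c_2>0$ and all large $L$. We conclude by taking $L=(2/c_2)\log K$ with $K>\delta$ large. $\square$

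## 5.3 The assumptions on the noise

**Proposition 5.1.** *No method is convergent for the centered Gaussian fields with $\sup_x\mathbb E\,\xi(x)^2\le\delta^2$. No method is convergent for the centered stationary fields with $|\xi|\le\delta$.*

*Proof.* Choose $b$ with $\sup_\omega x_d<b<\sup_\Omega x_d$, and let $h=\delta e^{(x_d-b)/\delta}\cos(x_1/\delta)$. This function is harmonic and bounded by $\delta$ on $\{x_d<b\}$. Moreover $\|h(\cdot+y)\|_{L^2(\Omega)}\to\infty$ as $\delta\to0$, uniformly for small $|y|$. We take $u=0$.

For the first class, let $\xi=Zh1_{\{x_d<b\}}$ with $Z$ standard Gaussian. A convergent method must return $Zh$, which diverges.

For the second, restrict $h1_{\{x_d<b\}}$ to an open cube containing $\overline\omega$ and extend it periodically. Apply a uniform random shift $y$ and an independent random sign. The resulting field is centered and stationary. With a probability bounded below independently of $\delta$, the shift is small and the field equals $\pm h(\cdot+y)$ on $\omega$. A convergent method must then return this function, which again diverges. $\square$

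# Appendix: on stationary Gaussian sequences

Let $Y$ be a centered Gaussian vector in a Hilbert space, with covariance eigenvalues $\lambda_i$. If $s\ge0$ and $4s\,\mathbb E|Y|^2\le1$, then

$$\mathbb E\,e^{s|Y|^2}=\prod_i(1-2s\lambda_i)^{-1/2}\le\Big(1-2s\sum_i\lambda_i\Big)^{-1/2}\le\sqrt2. \tag{17}$$

**Lemma A.1.** *Let $X,Y$ be centered, jointly Gaussian vectors in separable Hilbert spaces, and let $G$ be the covariance of $X$. If $t,b>0$ and $t\,\mathbb E|Y|^2\le b$, then*

$$\mathbb P\big(|Y|^2>2b|X|^2\big)\le\sqrt2\,\det(I+tG)^{-1/2}.$$

*Proof.* The probability is at most $\mathbb E\exp\big(t|Y|^2/(4b)-t|X|^2/2\big)$. In finite dimension, the weight $e^{-t|X|^2/2}$ has mean $\det(I+tG)^{-1/2}$. Under the normalized weighted law, $(X,Y)$ is centered Gaussian with a smaller covariance. Inequality (17) then gives the bound on the expectation. The general case follows by finite-dimensional projection and Fatou's lemma. $\square$

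*Proof of Proposition 3.1.* We may assume $\mathbb E|X_0|^2>0$. There is a symmetric positive measure $\nu$ on the circle such that $\mathbb E\langle X_j,X_l\rangle=\int e^{i(j-l)k}d\nu(k)$. Let $T_n$ be the $n\times n$ Toeplitz matrix with these entries. Choose $t>0$ such that

$$\det(I+tT_n)=e^{nm}.$$

*Step 1: a determinant inequality.* Let $G$ be the covariance of $X=(X_{1-n},\dots,X_0)$. The operator-valued spectral measure of the sequence is positive and has trace $\nu$, so it is bounded by $\nu$ times the identity. Thus, for all vectors $y_j$,

$$\mathbb E\Big(\sum_j\langle X_j,y_j\rangle\Big)^2\le\int\Big|\sum_je^{ijk}y_j\Big|^2d\nu(k).$$

This says that $G\le T_n\otimes I$. The traces of the blocks of $G$ are the entries of $T_n$. Hence, for $s>0$,

$$\operatorname{tr}\big(G(I+sG)^{-1}\big)\ge\operatorname{tr}\big(G\,((I+sT_n)^{-1}\otimes I)\big)=\operatorname{tr}\big(T_n(I+sT_n)^{-1}\big).$$

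Integration over $0<s<t$ gives

$$\det(I+tG)\ge e^{nm}. \tag{18}$$

This step is a form of the Nielsen–Kempe inequality for separable states [17].

*Step 2: a prediction polynomial.* We use Szegő's extremal problem [8]. Let $\sigma_l$ be the minimum of

$$\int|a(e^{ik})|^2\Big(\frac{dk}{2\pi}+t\,d\nu(k)\Big)$$

over complex polynomials $a$ of degree at most $l$ with $a(0)=1$. The sequence $(\sigma_l)$ is non-increasing. The Schur complement formula gives $\sigma_l=\det(I+tT_{l+1})/\det(I+tT_l)$. Hence $\sigma_0\cdots\sigma_{n-1}=e^{nm}$, and so $\sigma_n\le e^m$.

Let $a(z)=\sum_{j=0}^na_jz^j$ be the minimizer for $l=n$. By uniqueness and the symmetry of $\nu$, its coefficients are real. It has no zero $z_0$ in the open unit disc. Otherwise, replacing the factor $1-z/z_0$ by $1-\overline{z_0}z$ would multiply $|a|$ by $|z_0|<1$ on the circle.

Set $Y_i=\sum_ja_jX_{i-j}$. The inequality $\sigma_n\le e^m$ reads

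$$\sum_{j\ge1}a_j^2+t\,\mathbb E|Y_i|^2\le e^m-1. \tag{19}$$

*Step 3: one step ahead.* By Cauchy–Schwarz, $|X_1|\le|Y_1|+\sqrt{(e^m-1)Q}$. By Lemma A.1, (18) and (19), we have $|Y_1|^2\le2(e^m-1)Q$ outside an event of probability at most $\sqrt2e^{-nm/2}$. Since $(1+\sqrt2)^2\le6$, this proves (7).

*Step 4: several steps ahead.* By (19), $|a|\le2e^{m/2}$ for $|z|\le3/4$. The function $\log(2e^{m/2}/|a|)$ is therefore non-negative and harmonic in this disc. By Harnack's inequality, its values on $|z|=1/4$ are at most twice its value at 0. Hence $|1/a|\le2e^{m/2}$ on that circle. The Taylor coefficients $b_j$ of $1/a$ thus satisfy $|b_j|\le2e^{m/2}4^j$.

For $1\le i\le p$, and with $a_j=0$ for $j>n$, set

$$Z_i=\sum_{j=0}^{i-1}a_jX_{i-j}=Y_i-\sum_{j\ge i}a_jX_{i-j}.$$

Then $|Z_i|\le|Y_i|+e^{m/2}\sqrt Q$. Inverting this triangular system gives $X_p=\sum_{j=0}^{p-1}b_jZ_{p-j}$.

Apply Lemma A.1 to $Y=(Y_1,\dots,Y_p)$ with $b=pe^m$. Outside an event of probability at most $\sqrt2e^{-nm/2}$, we have $|Y_i|^2\le2pe^mQ$ for all $i\le p$. Therefore

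$$|X_p|\le\tfrac23\,4^p\big(1+\sqrt{2p}\big)e^m\sqrt Q\le8^pe^m\sqrt Q,$$

which proves (8). $\square$
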